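\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\peff}{p_{\mathrm{eff}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\err}{err}

\title{Paying Only for the Mask:\\ A Short Proof of the Law of Robustness for Pruned Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pruned network has few weights, but its mask may have been fitted to the data. How much capacity does this add? \citet{kls} proved that a sparse network fitting $n$ noisy samples in dimension $d$ must have Lipschitz constant at least of order $\sqrt{nd/\peff}$, where $\peff$ counts both the surviving weights and the information that the mask carries about the data. We give a short proof of their theorem which quotes only Hoeffding's inequality. We bound the training error from below by an affine functional, treat all weights on a fixed mask by a union bound, and account for the choice of mask using $\log v\le v-1$. The argument also improves the constant, and for a mixture of $k$ components it lowers the required sample size from order $k\log(k/\delta)/\epsilon^2$ to order $(k+\log(1/\delta))/\epsilon^2$.
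\end{abstract}

\section{Introduction}

Pruning makes a neural network cheaper by forcing most of its weights to be zero. The savings would be greatest if the mask, which records the surviving weights, could be chosen before training. Good masks do exist at that stage \citep{lottery}. However, the reliable way to find one is to train the dense network first, and methods that skip this step perform worse \citep{missing}.

\citet{kls} proposed an explanation based on the Law of Robustness of \citet{bs}, which says that fitting noisy data smoothly takes about $nd$ parameters. They showed that a mask contributes to this count no more than its mutual information with the data. A very sparse network whose mask is nearly independent of the data therefore cannot be both smooth and accurate beyond the noise level.

Their proof measures the information in the entire trained network. For continuous weights this can be infinite, so the learning algorithm is replaced twice, first by one whose output is always Lipschitz and then by one whose output is discrete. A general information-theoretic tail bound is applied to the result, and the information is finally divided between mask and weights. This paper reaches the same conclusion without any of these steps.

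\section{Related Work}

\textbf{Laws of robustness.} Our target is Theorem~5.6 of \citet{kls}, and theirs is the only earlier proof of it that we know. Like them, we take the basic plan from \citet{bs}: clip the functions, pass to a net, center on each mixture component, and use isoperimetry to limit correlation with the noise. \citet{das} recast this plan as a bias--variance decomposition and extend it to Bregman losses. \citet{peter1,peter2} organizes it into a master theorem covering log-concave, heterogeneous and dependent covariates. These extensions use the ordinary parameter count. They bound several noise terms separately, and their mixture results ask for order $k\log(k/\delta)/\epsilon^2$ samples. Our affine functional is implicit in the expansion of the loss in Lemma~2.1 of \citet{bs}; the simplification comes from keeping it in one piece.

\textbf{Mutual information and adaptive selection.} \citet{russo} and \citet{xu} bound the bias of a data-dependent choice by mutual information. \citet{kls} rely on Theorem~3 of the latter paper, which is proved by running independent copies of the algorithm and selecting the worst. We use a variant of the more elementary Lemma~10 of \citet{bassily}. It is an instance of the variational inequality of \citet{dv}, and we prove it directly. The idea of arguing uniformly within a class and paying only for the choice of class appears in the VC and Rademacher bounds of \citet[Appendix~C]{kls}, and in PAC-Bayesian form in \citet{dupuis}.

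\textbf{Classical estimates.} We borrow three further devices and carry each out in full. They are a union bound over sign patterns, as in $\ell_1$ bounds for empirical distributions \citep{weissman}, the passage from Gaussian tails to exponential moments by a power series \citep[Chapter~2]{blm}, and the volume bound for nets \citep[Chapter~4]{vershynin}.

\section{Contributions}

\begin{itemize}
\item We prove the main theorem of \citet{kls} in full, including mixtures, randomized algorithms and masks of random size. The proof consists of three short lemmas and a net. It uses no lemma from that paper, from \citet{bs} or from \citet{xu}.
\item With no additional argument, the sample size condition becomes additive in $k$ and $\log(1/\delta)$, and the Lipschitz lower bound grows by a factor of more than $25$.
\end{itemize}

\section{Informally Stated Results \& Implications}

We first describe the theorem and the ideas of the proof. Section~\ref{sec:theory} makes them precise, and Appendix~\ref{app:proof} contains every proof.

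\begin{theorem}[\citealp{kls}, informal]
Let the data $\D$ consist of $n$ noisy samples whose covariates follow a mixture of a few isoperimetric distributions on $\R^d$. Suppose an algorithm chooses a mask $M$ and weights supported on it, in a Lipschitz-parametrized class. At any fixed confidence level, if its output $f$ has training error at least $\epsilon$ below the noise level, then
\[
\Lip(f)\ge\widetilde\Omega\left(\epsilon\sqrt{\frac{nd}{I(M;\D)+\E\|M\|_1}}\right).
\]
\end{theorem}

\textbf{An Affine Substitute for the Training Error.} Subtract from the training error of $f$ its empirical squared distance to the regression function. The result $\Lambda(f)$ is affine in $f$, and its mean is exactly the noise level. Now split a smooth function into a part determined by its $k$ component means and a remainder. The means range over a cube, and an affine function on a cube is smallest at a vertex. One use of Hoeffding's inequality thus controls the first part for all functions at once. Isoperimetry controls the remainder of each fixed $L$-Lipschitz function, except with probability $e^{-\Omega(nd\epsilon^2/L^2)}$.

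\textbf{Paying Only for the Mask.} Call a dataset \emph{bad for $m$} if the remainder estimate fails for some function in a net of the smooth networks with mask $m$. This definition does not mention an algorithm, and a union bound shows that bad datasets are rare for each sparse mask. It remains to ask how often an algorithm can select a mask for which its own dataset is bad. This is a question about a random variable with finitely many values, and a likelihood ratio answers it. The dependence of the weights on the data never has to be measured.

\section{Theoretical results}\label{sec:theory}

\subsection{Preliminaries}

Logarithms are natural unless a base is shown, and mutual information is in nats.

\begin{definition}[\citealp{bs}]
Let $c>0$. A probability measure on $\R^d$ is \emph{$c$-isoperimetric} if under it every bounded $L$-Lipschitz function $h$ obeys $\Prob(|h-\E h|\ge s)\le 2e^{-ds^2/(2cL^2)}$ for all $s\ge0$.
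\end{definition}

The one result we quote is the inequality of \citet{hoeffding}: if $\xi_1,\dots,\xi_n$ are i.i.d.\ and lie in an interval of length $b$, then for $s>0$,
\begin{equation}\label{eq:hoeffding}
\Prob\Big(\frac1n\sum_{i=1}^n\xi_i\le\E\xi_1-s\Big)\le e^{-2ns^2/b^2}.
\end{equation}
Mutual information enters only through the following lemma.

\begin{lemma}\label{lem:select}
Let $M$ be a random element of a finite set, jointly distributed with a dataset $\D$, and let $t>0$. For each value $m$, let $B_m$ be a measurable set of datasets with $\Prob(\D\in B_m)\le N_me^{-2t}$, where $N_m\ge1$. Then
\[
t\,\Prob(\D\in B_M)\le I(M;\D)+\E\log N_M+e^{-t}.
\]
\end{lemma}

The corresponding lemma of \citet{bassily} has one bound for all $m$ and an additive constant in place of $e^{-t}$. The form above is what yields the \emph{expected} number of weights and the stated dependence on $\delta$.

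\subsection{Notation}

The dataset $\D=(x_i,y_i)_{i\le n}$ consists of independent copies of a pair $(x,y)\in\R^d\times[-1,1]$. Put
\[
g(x)=\E[y\mid x],\qquad z=y-g(x),\qquad \sigma^2=\E z^2,\qquad \err(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,
\]
and $z_i=y_i-g(x_i)$. Thus $|g|\le1$, $|z|\le2$ and $\E[z\mid x]=0$. We make two assumptions.
\begin{enumerate}
\item[A1.] The law of $x$ is a convex combination $\mu=\sum_{\ell=1}^k\alpha_\ell\mu_\ell$ of $c$-isoperimetric measures.
\item[A2.] For each mask $m\in\{0,1\}^p$ there is a set $\mathcal W_m\subset\R^p$ of weight vectors, of diameter at most $W$, which vanish wherever $m$ does. Each $w\in\mathcal W_m$ defines a function $f_{m,w}:\R^d\to\R$, and $\|f_{m,w}-f_{m,w'}\|_\infty\le J\|w-w'\|$ for $w,w'\in\mathcal W_m$.
\end{enumerate}
The norm on $\R^p$ is arbitrary. The selected mask $M$ may be any random element of $\{0,1\}^p$, with any dependence on $\D$.

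\subsection{Non-Adaptive Setting}

We start with two estimates in which no algorithm appears. Define
\begin{equation}\label{eq:lambda}
\Lambda(f)=\frac1n\sum_{i=1}^n\Big[(y_i-f(x_i))^2-(g(x_i)-f(x_i))^2\Big]
=\frac1n\sum_{i=1}^n\Big[z_i^2+2z_i\big(g(x_i)-f(x_i)\big)\Big].
\end{equation}
The first expression shows that $\Lambda(f)\le\err(f)$. The second shows that $\Lambda$ is affine, and that each summand has mean $\sigma^2$ for any fixed bounded measurable $f$.

Let $\rho_\ell$ be the density of $\alpha_\ell\mu_\ell$ with respect to $\mu$, with versions chosen to be nonnegative and to sum to $1$ everywhere. In words, $\rho_\ell(x)$ is the probability that $x$ came from component $\ell$. For $a\in[-1,1]^k$ set
\[
\phi_a=\sum_{\ell=1}^k a_\ell\rho_\ell:\R^d\to[-1,1].
\]

\begin{lemma}\label{lem:means}
For $\epsilon>0$, the event $A=\big\{\min_{a\in[-1,1]^k}\Lambda(\phi_a)\le\sigma^2-\epsilon/4\big\}$ has probability at most $2^ke^{-n\epsilon^2/8^3}$.
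\end{lemma}

The next lemma says that, as far as $\Lambda$ can tell, a fixed smooth function is one of the $\phi_a$.

\begin{lemma}\label{lem:remainder}
Let $\epsilon,L>0$ and let $h:\R^d\to[-1,1]$ be $L$-Lipschitz. Put $\bar h=\phi_a$, where $a_\ell=\E^{\mu_\ell}[h]$. Then
\[
\Prob\big(\Lambda(\bar h)-\Lambda(h)\ge\epsilon/2\big)\le\exp\Big(-\frac{nd\epsilon^2}{8^3cL^2}\Big).
\]
\end{lemma}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Assume A1 and A2, and let $\epsilon,\delta\in(0,1)$ satisfy $n\epsilon^2\ge8^3\log(2^{k+1}/\delta)$. Define
\[
\peff=I(M;\D)+\E\big[\|M\|_1\big]\log_2(1+60WJ\epsilon^{-1}).
\]
Then with probability at least $1-\delta$, every $w\in\mathcal W_M$ satisfies
\begin{equation}\label{eq:main}
\err(f_{M,w})\le\sigma^2-\epsilon
\quad\Longrightarrow\quad
\Lip(f_{M,w})>\frac{\epsilon}{32\sqrt{2c}}\sqrt{\frac{nd\delta}{\peff+\frac\delta2\log(4/\delta)}}.
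\end{equation}
\end{theorem}

Taking $w$ to be the weights returned by the algorithm gives Theorem~5.6 of \citet{kls}. Indeed, their hypothesis $n\epsilon^2\ge8^3k\log(8k/\delta)$ implies ours, because $(8k/\delta)^k\ge2^{k+1}/\delta$. Their conclusion is \eqref{eq:main} with $32$ replaced by the larger constant $96a_1$, where $a_1=\sqrt{72}$. Reading the mutual information or the logarithms in base $2$ only weakens the statement.

\subsection{Discussion}

\textbf{Comparison of the Proofs.} The table shows what replaces each part of the original argument.

\begin{center}
\small
\begin{tabular}{@{}lp{0.47\linewidth}p{0.29\linewidth}@{}}
\toprule
Step & \citet{kls}, in their numbering & This paper\\
\midrule
Noise & Three exceptional events, with bounds imported from Bubeck and Sellke (Lemmas 5.4, A.1, A.2) & One event, one use of \eqref{eq:hoeffding}\\
Isoperimetry & Imported closure properties of subgaussian variables & One power series\\
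Information & The Xu--Raginsky tail bound, its inversion, data processing and the chain rule (Lemmas 5.2, A.3, 5.5) & $\log v\le v-1$\\
Weights & A net and two modified algorithms & A net\\
\bottomrule
\end{tabular}
\end{center}

Leaving the algorithm unchanged also avoids a delicate point. Replacing every non-smooth output by a default network can make the mask reveal more about the data. A proof along those lines has to choose the default separately for each mask, or otherwise account for this information.

\textbf{Why Two Estimates Are Used.} One might hope to apply Lemma~\ref{lem:select} directly to the event that a smooth function fits the data. That event is not rare enough. If the labels are fair signs independent of the covariates, the constant function $1$ interpolates with probability $2^{-n}$, so this route says nothing once $I(M;\D)$ exceeds order $n$. The event $A$ collects such accidents and is paid for once, whatever the mask. The events that remain have the factor $d$ in their exponent.

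\textbf{Limitations.} The individual tools here are standard, and our contribution is the shorter route through them. We keep the original assumptions of bounded labels, isoperimetry and Lipschitz parametrization, as well as the factor $\sqrt\delta$. The theorem does not tell us how large $I(M;\D)$ is for any practical pruning method.

\section*{Impact Statement}

This is a mathematical paper. Its purpose is to make a known limit on pruning easier to verify and to teach.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:select}}

Let $\pi(m)=\Prob(M=m)$ and $\pi(m\mid\D)=\Prob(M=m\mid\D)$. The ratio $R=\pi(M\mid\D)/\pi(M)$ is almost surely positive, and $\E\log R=I(M;\D)$ by definition. Set $U_m=1+e^t\,\mathbf 1\{\D\in B_m\}/N_m$, so that $\E U_m\le1+e^{-t}$. Conditioning on $\D$ gives
\[
\E\frac{U_M}{R}=\E\sum_{m:\,\pi(m\mid\D)>0}\pi(m)\,U_m\le1+e^{-t}.
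\]
Since $N_M\ge1$ and $\log v\le v-1$,
\[
t\,\mathbf 1\{\D\in B_M\}\le\log(N_MU_M)\le\log N_M+\log R+\frac{U_M}{R}-1.
\]
Taking expectations proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:means}}

The map $a\mapsto\Lambda(\phi_a)$ is affine, so its minimum over the cube is attained at one of the $2^k$ vertices. At a fixed vertex, the summands in \eqref{eq:lambda} are i.i.d.\ with mean $\sigma^2$, and each is a difference of two numbers in $[0,4]$. Apply \eqref{eq:hoeffding} with $b=8$ and $s=\epsilon/4$, and sum over the vertices. \qed

\subsection{Proof of Lemma~\ref{lem:remainder}}

Put $u=h-\bar h=\sum_\ell\rho_\ell\cdot(h-a_\ell)$ and $C=2cL^2/d$. By \eqref{eq:lambda}, the event in question is $\sum_iz_iu(x_i)\ge n\epsilon/4$.

For $|z|\le2$ and real $s$, convexity gives $e^{sz}\le\cosh(2s)+\frac z2\sinh(2s)$. Using $\E[z\mid x]=0$, and then the convexity of $\cosh$ with weights $\rho_\ell(x)$, we get for $\lambda>0$
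\[
\E e^{\lambda zu(x)}\le\E\cosh(2\lambda u(x))\le\sum_{\ell=1}^k\alpha_\ell\,\E^{\mu_\ell}\cosh\big(2\lambda(h-a_\ell)\big).
\]
By isoperimetry, $\E^{\mu_\ell}(h-a_\ell)^{2j}\le\int_0^\infty js^{j-1}\cdot2e^{-s/C}\,ds=2\,j!\,C^j$ for $j\ge1$. Expanding $\cosh$ and using $(2j)!\ge2(j!)^2$,
\[
\E e^{\lambda zu(x)}\le1+\sum_{j\ge1}\frac{2\,j!}{(2j)!}(4\lambda^2C)^j\le e^{4\lambda^2C}.
\]
By independence and Markov's inequality, the event has probability at most $\exp(4n\lambda^2C-n\lambda\epsilon/4)$. At $\lambda=\epsilon/(32C)$ this equals $\exp(-n\epsilon^2/(256C))$, which is the stated bound. \qed

\subsection{Completing the proof}

Let $L$ be the lower bound in \eqref{eq:main}, and let $t=2\peff/\delta+\log(4/\delta)$. These satisfy
\[
\frac{nd\epsilon^2}{8^3cL^2}=2t.
\]

\emph{A net for each mask.} Let $S_m=\{w\in\mathcal W_m:\Lip(f_{m,w})\le L\}$ and $r=\epsilon/(16J)$. Choose a maximal subset of $S_m$ with pairwise distances greater than $r$, so that every point of $S_m$ is within $r$ of a chosen point. (If $J=0$ or $m=0$, at most one point is needed.) In the $\|m\|_1$-dimensional coordinate subspace, the balls of radius $r/2$ about the chosen points are disjoint and lie in a ball of radius $W+r/2$. Comparing volumes, there are at most
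\[
N_m=(1+32WJ\epsilon^{-1})^{\|m\|_1}
\]
chosen points. Let $\mathcal H_m$ consist of the corresponding functions, clipped to $[-1,1]$. Clipping does not increase Lipschitz constants, uniform distances or training errors.

\emph{Two unlikely events.} The event $A$ of Lemma~\ref{lem:means} has probability at most $\delta/2$, by the hypothesis on $n$. Let $B_m$ be the set of datasets for which some $h\in\mathcal H_m$ has $\Lambda(\bar h)-\Lambda(h)\ge\epsilon/2$. Lemma~\ref{lem:remainder} and a union bound give $\Prob(\D\in B_m)\le N_me^{-2t}$. We have $I(M;\D)+\E\log N_M\le\peff$ and $e^{-t}\le\delta/4\le\frac\delta2\log(4/\delta)$, so Lemma~\ref{lem:select} yields
\[
\Prob(\D\in B_M)\le\frac{\peff+\frac\delta2\log(4/\delta)}{t}=\frac\delta2.
\]

\emph{Conclusion.} With probability at least $1-\delta$, neither $A$ nor $\{\D\in B_M\}$ occurs. In that case, take any $w\in S_M$. After clipping, $f_{M,w}$ is uniformly within $\epsilon/16$ of some $h\in\mathcal H_M$. For labels and predictions in $[-1,1]$ the squared loss is $4$-Lipschitz in the prediction, and hence
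\[
\err(f_{M,w})\ \ge\ \err(h)-\frac\epsilon4\ \ge\ \Lambda(h)-\frac\epsilon4\ >\ \Lambda(\bar h)-\frac{3\epsilon}4\ >\ \sigma^2-\epsilon.
\]
The two strict inequalities hold because $\D\notin B_M$ and because $A$ fails, respectively. So no $L$-Lipschitz network with mask $M$ has training error at most $\sigma^2-\epsilon$, which is \eqref{eq:main}. \qed

\end{document}
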